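# SHARP GENERALIZATION BOUNDS AT KKT POINTS OF DAG-STRUCTURED RELU NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Weight decay restricts the networks at which training can stop, and one would like to know how much generalization this buys. A recent flow analysis of Karush–Kuhn–Tucker (KKT) points of ReLU networks on directed acyclic graphs (DAGs) compares the validation loss with a noise-averaged training loss, which the learner does not observe. We compare the test error with the observed training loss and determine the worst-case gap. Let the network have $D$ weight layers on its longest path, let the $n$ training inputs have norm at most $R$, and put $K=R^2\lambda^{-D}$. For layered graphs, and for all DAGs when $\lambda\le 1/(8D)$, the gap at every KKT point of the regularized hinge loss is, apart from a confidence term,

$$O\Big(\sqrt{\tfrac{K\ln D}{Dn}}+\tfrac Kn\ln\big(e+\tfrac nK\big)\Big).$$

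The leading term improves the Frobenius-norm bound $\sqrt{KD/n}$ by the factor $D/\sqrt{\ln D}$. When $K$ exceeds a fixed power of $D$, we construct KKT points on every such graph that attain this bound, capped at 1, for all $n$ outside a window of multiplicative width $O(\ln^2D)$.

## 1 INTRODUCTION

Networks with more parameters than training samples are usually analyzed through the size of their weights. Bounds in terms of products of Frobenius norms or path norms originally carried an extra factor exponential in the depth $D$ (2). Golowich, Rakhlin and Shamir (3) reduced it to $\sqrt D$, and the same factor appears for DAGs (5) and for deep variation spaces (6). Sellke (4) removes it when operator norms are sufficiently smaller than Frobenius norms. Shamir (7) obtains a milder dependence on Frobenius norms at the slower rate $n^{-1/4}$. These results do not use the optimality conditions of the training problem.

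The paper (1) does use them. It reads the KKT conditions of the hinge loss with weight decay $\lambda$ as a flow on the architecture graph $G$. From this it deduces $\|w\|^2\le D/\lambda$, where $D=T_G+2$ and $T_G$ is the length of the longest path of $G$. Its main result, Theorem 6, bounds the validation error on $r$ samples by

$$\bar{\mathcal L}+\sqrt{\frac{\ln(1/\delta)}{2r}}+\sqrt{\frac{5D}{4\epsilon^2\lambda n}}. \tag{1}$$

Here $\bar{\mathcal L}$ is the training error averaged over a posterior on training sets, which is induced by Gaussian weight noise of level $\epsilon$. This average can be close to 1 while the observed training error is 0 (Section 3.2). So equation 1 leaves open whether a KKT point that fits its training set must generalize.

We answer this question. Theorem 2 bounds the test error of all KKT points simultaneously in terms of their observed training loss. It needs no validation set, no noise and no assumption on the distribution. It also covers points with a small stationarity residual, a case raised in (1).

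The key observation is that fitting and capacity draw on the same budget. At training loss $t$, the flow across each cut of the network is at most $1-t$. There are $D$ cuts, so the squared gain of the network falls from $K$ to about $K(1-t)^D$. A margin bound that scales like $\sqrt{t\ln(e/t)}$ is therefore largest near $t=1/D$, and this moves the depth into the denominator. For large $D$ and $n$, the result is smaller than the worst-case Rademacher complexity of the networks whose cuts have squared norm at most $1/\lambda$, which is at least of order $\sqrt{K/n}$.

Most of the work lies in showing that the full KKT system gives nothing more. Lower bounds for norm balls do not suffice, since a network in the ball need not be stationary. Moreover, losing a constant fraction of the flow costs a factor exponential in $D$. Theorem 3 constructs, from a random sample, exact KKT points that overfit at the stated rate while losing only $O(1/D)$ of the flow. It also shows that the factor $\lambda^{-D}$ is unavoidable.

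**Table 1.** Gap bounds at KKT points, without constants and confidence terms. The Frobenius-norm bounds are evaluated at the layer norms $\lambda^{-1/2}$ that the KKT conditions allow.

| Result | Architecture | Training loss | Gap |
|---|---|---|---|
| (1) | DAG | noise-averaged | $\sqrt{D/(\epsilon^2\lambda n)}$ |
| (3; 4) | chain | observed | $\sqrt{KD/n}$ |
| (3) with (8) | chain | observed, equal to $t$ | $(\sqrt{tKD/n}+KD/n)\,\mathrm{polylog}\,n$ |
| (7) | chain | observed | $\sqrt K(D/n)^{1/4}$, up to logarithms |
| (5) | DAG | observed | $R\cdot(\ell_1\text{ path norm})\cdot\sqrt{D/n}$, up to logarithms |
| Theorems 2 and 3 | DAG | observed | $\sqrt{K\ln D/(Dn)}+(K/n)\ln(e+n/K)$, with lower bounds |

Several ideas come from earlier work. Theorem 1 combines the sink estimate of (1) with the homogeneity identity behind balancedness (12; 13). Margin bounds that improve with the training loss are known for general classes up to powers of $\ln n$ (8). Sharp ones are known for halfspaces (9); see (11) for voting classifiers. Our lower bounds place errors on under-sampled points, as in (10). A data-dependent radius is also handled through order statistics in (14).

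Lemmas 1 and 2 are auxiliary, and we claim no priority for them. We prove them because the published versions we know lose factors that matter here.

## 2 PRELIMINARIES

The letters $C,c>0$ denote absolute constants whose values may change. We write $\sigma(z)=z_+=\max(z,0)$ and $z_-=(-z)_+$. The sample consists of $n$ independent draws from a distribution $P$, with empirical measure $P_n$. For a network $f_w$ and labels $y\in\{\pm1\}$, define

$$\mathcal L(w)=P\big(yf_w(x)\le0\big),\qquad \hat H(w)=P_n\big(1-yf_w(x)\big)_+,\qquad \hat{\mathcal L}(w)=P_n\min\{1,(1-yf_w(x))_+\}.$$

Thus $\mathcal L$ is the 0-1 risk used in (1), and $\hat{\mathcal L}\le\hat H$ is the clipped hinge loss on the training set.

Let $\varepsilon_i$ be independent uniform signs. For $B\subset\mathbb R^m$ put $\mathfrak r(B)=\mathbb E\sup_{b\in B}\sum_i\varepsilon_ib_i$. The contraction inequality says that applying 1-Lipschitz maps to the coordinates does not increase $\mathfrak r$. With absolute values inside the supremum, it holds with a factor 2 for maps fixing 0. This inequality, symmetrization, and the concentration inequalities we use are in (15).

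**Lemma 1.** *Let $\mathcal G$ be a class of $[0,1]$-valued measurable functions, each a pointwise limit of a sequence from a fixed countable subclass. Let $A\ge1$, and suppose that $\mathbb E\sup_{g\in\mathcal G}|\sum_{i\le m}\varepsilon_ig(z_i)|\le\sqrt{Am}$ for all $m$ and all $z_1,\dots,z_m$. Then with probability at least $1-\delta$, every $g\in\mathcal G$ with $p=P(g=1)>0$ satisfies*

$$p\le P_ng+C\sqrt{\frac{p\,\big(A\ln(e/p)+\ln(1/\delta)\big)}n}.$$

(See Appendix A.)

## 3 MAIN RESULTS

We use the model of (1). The graph $G=(\mathcal V,E)$ is a DAG with one source and one sink, and each node $q$ holds a vector $h_q$ of neurons. The source computes $\sigma(U^\top x)$, every other node computes $h_q=\sigma(\sum_{(p,q)\in E}U_{pq}^\top h_p)$, and $f_w(x)=\langle v,h_{\rm sink}\rangle$. The vector $w$ collects all weights. Training minimizes $\hat H(w)+\frac\lambda2\|w\|^2$.

A *gate* for a pre-activation $z$ is a number $\theta\in[0,1]$ with $\theta z=\sigma(z)$. Choose a gate for each neuron and each sample. Let $g_i$ be the gradient of $f_w(x_i)$ obtained by backpropagation with the gates in place of $\sigma'$. We call $w$ a *$\zeta$-KKT point* if, for some gates and some $\beta_i\in[0,1/n]$,

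$$\Big\|\lambda w-\sum_i\beta_iy_ig_i\Big\|\le\zeta,\qquad \beta_i=\tfrac1n\ \text{ if } y_if_w(x_i)<1,\qquad \beta_i=0\ \text{ if } y_if_w(x_i)>1. \tag{2}$$

For $\zeta=0$ we say *KKT point*. In (1), the ReLU is encoded by constraints on auxiliary variables, and we call the KKT points of that problem *lifted KKT points*. Every lifted KKT point is a KKT point (Appendix C).

Give the input level 0 and the output level $D$. Give each node of $G$ level one plus the length of the longest path to it from the source. For $1\le l\le D$, the *cut* $w_{[l]}$ consists of the weights leading from a level below $l$ to a level at least $l$. Put $\phi(w)=\max_l\|w_{[l]}\|^2$. Call $G$ *layered* if each edge rises exactly one level. Set $\chi=0$ in that case and $\chi=1$ otherwise.

**Theorem 1.** *Every $\zeta$-KKT point satisfies $\sqrt{\phi(w)}\le\sqrt{(1-\hat{\mathcal L}(w))/\lambda}+\zeta/\lambda$.*

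*Proof.* With the gates frozen, $f_w(x_i)$ is a sum over paths of products of weights. Every path crosses each cut exactly once, so this sum is linear in $w_{[l]}$. Hence $\langle g_i,w_{[l]}\rangle=f_w(x_i)$. Pairing the residual in equation 2 with $w_{[l]}$ gives

$$\lambda\|w_{[l]}\|^2-\zeta\|w_{[l]}\|\le\sum_i\beta_iy_if_w(x_i)\le P_n\min\{yf_w(x),1\}=1-\hat H(w)\le1-\hat{\mathcal L}(w).$$

Solving this quadratic inequality proves the claim. □

Each weight lies in some cut, so the case $\zeta=0$ recovers the bound $\|w\|^2\le D/\lambda$ of (1). The next lemma turns cut norms into capacity.

**Lemma 2.** *If $\|x_1\|,\dots,\|x_m\|\le R$, then*

$$\mathbb E\sup_{w:\,\phi(w)\le\phi}\Big|\sum_i\varepsilon_if_w(x_i)\Big|\le10R(\phi+\chi)^{D/2}\sqrt m.$$

(See Appendix B.)

To state the main theorem, put

$$K=R^2(\lambda^{-1}+\chi)^D,\qquad \mathcal E=\sqrt{\frac{K\ln D}{Dn}}+\frac Kn\ln\Big(e+\frac nK\Big). \tag{3}$$

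If $\chi\lambda\le1/(8D)$, then $R^2\lambda^{-D}\le K\le e^{1/8}R^2\lambda^{-D}$.

**Theorem 2.** *Fix $G$, the widths, any distribution $P$, and $\lambda>0$ with $\chi\lambda\le1$. Let $R=\max_i\|x_i\|$. With probability at least $1-\delta$, every $\zeta$-KKT point with $\zeta\le\sqrt\lambda/D$ satisfies*

$$\mathcal L(w)\le\hat{\mathcal L}(w)+C\Big(\mathcal E+\sqrt{\frac{\ln(e/\delta)}n}\Big). \tag{4}$$

*Proof.* Put $\ell=\ln(e/\delta)$. We may assume $\ell<n$. Let $R_*$ be the least $r\ge0$ with $P(\|x\|>r)\le\ell/n$. Then $P(\|x\|\ge R_*)\ge\ell/n$, so $R\ge R_*$ with probability at least $1-\delta/2$.

Define $g_w(x,y)=\mathbf 1[\|x\|\le R_*]\min\{1,(1-yf_w(x))_+\}$. For $j\ge0$, let $\mathcal G_j$ consist of the $g_w$ with $R_*^2(\phi(w)+\chi)^D\le2^j$. By contraction and Lemma 2, this class satisfies the hypothesis of Lemma 1 with parameter $21^2\cdot2^j$. Apply that lemma to each $\mathcal G_j$ with failure probability $\delta2^{-j-2}$.

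Given $w$, put

$$t=\hat{\mathcal L}(w),\qquad p=P(g_w=1),\qquad A=1+R^2(\phi(w)+\chi)^D.$$

Then $\mathcal L(w)\le p+\ell/n$ and $P_ng_w\le t$. Suppose that $p>\max(t,A/n)$, and put $B=A\ln(e/p)+\ell$. Choosing $2^j\in[A,2A)$ gives $p\le t+C\sqrt{pB/n}$, and hence $p\le t+C\sqrt{tB/n}+CB/n$. Use $p>t$ in the first occurrence of $B$ and $p>A/n$ in the second. This yields

$$\mathcal L(w)\le t+C\sqrt{\frac{t\,(A\ln(e/t)+\ell)}n}+C\,\frac{A\ln(e+n/A)+\ell}n. \tag{5}$$

If $p\le\max(t,A/n)$, equation 5 is immediate.

Now let $w$ be a $\zeta$-KKT point. Theorem 1 gives $\lambda\phi(w)\le1-t+3/D$. Since $\chi\lambda\le1$,

$$\phi(w)+\chi\le(\lambda^{-1}+\chi)(1-t/2+3/D),\qquad\text{so}\qquad A\le1+e^3Ke^{-tD/2}.$$

From $\ln(e/t)\le\ln D+1/(tD)$ we get

$$t\ln(e/t)\,e^{-tD/2}\le(1+\ln D)/D.$$

This bounds the square-root term in equation 5. For the last term, note that $A\mapsto A\ln(e+n/A)$ is increasing and subadditive, and that $(\ln(e+n)+\ell)/n\le C\sqrt{\ell/n}$. □

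**Beyond ReLU.** Theorems 1 and 2 hold for the Leaky ReLU $\alpha z+(1-\alpha)\sigma(z)$ with $0\le\alpha\le1$. The gates then lie in $[\alpha,1]$. The proof of Lemma 2 needs only that the activation does not increase a certain seminorm, and this property passes to convex combinations with the identity.

### 3.1 LOWER BOUNDS

**Theorem 3.** *Fix $R>0$, a graph $G$, and $\lambda>0$ with $\chi\lambda\le1/(8D)$. Define $K$ and $\mathcal E$ by equation 3. In each case below there is a distribution on the ball of radius $R$, in a suitable dimension, for which the stated point exists with probability at least $1/3$.*

**(a)** *Let $n\le K/40$, with any widths. There is a lifted KKT point with $\hat H(w)=0$ and $\mathcal L(w)\ge0.99$.*

**(b)** *Let $K\ge C$ and $n\ge CKD^2\ln K$, and let the source have width at least 2. There is a lifted KKT point with $\mathcal L(w)-\hat{\mathcal L}(w)\ge c\sqrt{K/(Dn)}$.*

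**(c)** *Let $K\ge CD^6$ and $n>K/40$, and let the source have width at least $CD$. There is a KKT point with*

$$\mathcal L(w)-\hat{\mathcal L}(w)\ge\begin{cases}c\,\mathcal E&\text{if } n\ge CK\ln^2D,\\ c/\ln^2D&\text{otherwise.}\end{cases}$$

(See Appendices D–F.)

For $K\ge CD^6$ and constant confidence, the worst-case gap is therefore $\Theta(\min\{1,\mathcal E\})$ whenever $n\le K/40$ or $n\ge CK\ln^2D$. In between, it is determined up to a factor $O(\ln^2D)$. Parts (a) and (b) concern the narrower class of (1). For that class they give the same order for the memorization threshold, and the same leading term up to $\sqrt{\ln D}$.

In these examples all labels are $+1$ and the errors are ties $f_w(x)=0$, which the loss of (1) counts as errors. Negating the labels and $v$ defeats the rule that breaks ties towards $+1$.

### 3.2 THE NOISE-AVERAGED TRAINING LOSS

Equations 1 and 4 concern different training losses. For completeness, we also sharpen equation 1 in its own terms, by a routine refinement of the change of measure in (1). Let $\mathcal U(S)$ be a KKT point for each training set $S$, and let $W\mid S\sim\mathcal N(\mathcal U(S),\epsilon^2I)$. For the trained weights $w$, let $\bar{\mathcal L}$ be the mean of the empirical 0-1 loss of $w$ under the law of $S$ given $W=w$.

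**Proposition 1.** *Put $\Lambda=2D/(\epsilon^2\lambda)$, and let $\mathrm{kl}$ denote binary relative entropy. Then*

$$\mathrm{kl}\big(\bar{\mathcal L}\,\|\,\mathcal L(w)\big)\le\min\{\Lambda,\Lambda^2/8\}/n.$$

*Proof.* The conditional law has density proportional to $e^{-V(S)}$ with respect to the law of $S$, where $V(S)=\|w-\mathcal U(S)\|^2/(2\epsilon^2)\in[0,\Lambda]$. So its relative entropy is at most $\Lambda$. That entropy also equals $\int_0^1s\operatorname{Var}_s(V)\,ds\le\Lambda^2/8$, where the variance is taken under the tilt $e^{-sV}$. By data processing, it is at least the relative entropy of the error count with respect to $\mathrm{Bin}(n,\mathcal L(w))$. The Donsker–Varadhan inequality with linear test functions bounds the latter below by $n\,\mathrm{kl}(\bar{\mathcal L}\,\|\,\mathcal L(w))$. □

Pinsker's and Hoeffding's inequalities now give equation 1 with its last term reduced to

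$$\min\Big\{\sqrt{\frac D{\epsilon^2\lambda n}},\ \frac D{2\epsilon^2\lambda\sqrt n}\Big\}.$$

The proposition also forces $\bar{\mathcal L}\approx\mathcal L(w)$ for $n\gg\Lambda$, however well $w$ fits its sample. In Theorem 3(a) with $\Lambda\ll n\le K/40$, we therefore have $\bar{\mathcal L}\approx1$ while the observed training loss is 0.

## 4 CONCLUDING REMARKS

At a KKT point, training loss reduces the flow through every cut. This trade-off determines the worst-case generalization gap, and for $\lambda\le1/(8D)$ its order depends on the graph only through $T_G$. Our lower bounds concern the worst KKT point, and a particular optimizer may avoid it.

Three gaps remain: the window $K/40<n<CK\ln^2D$, the factor $\sqrt{\ln D}$ for lifted KKT points, and sharpness for non-layered graphs with $\lambda\gg1/D$. We have not treated the multi-class and regression extensions of (1).

# Supplementary Material

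## A Proof of Lemma 1

Append an independent uniform variable to each sample, so that $P$ has no atoms. Write $P_E=P(\cdot\mid E)$ and $\|\mu\|=\sup_{g\in\mathcal G}|\mu g|$.

**Nets of conditional distributions.** This step is a form of Maurey's empirical method (16). Let $k=\lceil256A\rceil$ and $P(E)=a$. By symmetrization and Markov's inequality, the empirical measure of $k$ draws from $P_E$ is within $1/4$ of $P_E$ with probability at least $1/2$. The set of such $k$-tuples therefore has $P^k$-measure at least $a^k/2$. These sets of tuples are disjoint for $E$ and $E'$ when $\|P_E-P_{E'}\|>1/2$. Hence every family of sets of measure $a$ contains a $1/2$-net of size at most $2a^{-k}$.

Put $a_s=\frac12(3/4)^s$ for $s\ge0$. For each set $U$, fix such a net for the family of sets of measure $a_s$ disjoint from $U$. None of these nets depends on the sample.

**Covering the error set.** Given $g$, build disjoint sets $E_0,E_1,\dots$ as follows. Let $U_s=\bigcup_{r<s}E_r$ and $d_s=p-P(g\mathbf 1_{U_s})$. If $d_s\le a_s$, take $E_s=\varnothing$. Otherwise $\{g=1\}\setminus U_s$ has measure at least $d_s$, so it contains a set $E$ of measure $a_s$. Let $E_s$ be a net element within $1/2$ of $E$. Since $P_Eg=1$, we have $P(g\mathbf 1_{E_s})\ge a_s/2$.

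By induction $d_s\le2a_s$, and so

$$p\le\sum_sP(g\mathbf 1_{E_s})\le P_ng+\sum_s(P-P_n)(g\mathbf 1_{E_s}). \tag{6}$$

Let $s_0$ be the least index with $a_{s_0}<p$. Then $E_s=\varnothing$ for $s<s_0$, and $s_0+1\le C\ln(e/p)$. For given $s_0$ and $j\ge0$, the number of possible sets $E_{s_0+j}$ is at most

$$\prod_{r=s_0}^{s_0+j}3a_r^{-k}\le\exp\big(CA(j+1)^2(s_0+1)\big).$$

**Deviation on one set.** Fix $E$ of measure $a$ and $u>0$. Let $m$ be the minimum of $\lfloor na\rfloor$ and the number of samples in $E$. By the Chernoff bound, $na-m\le\sqrt{na}+\sqrt{2nau}$ with probability at least $1-e^{-u}$.

Conditionally on which samples fall in $E$, the first $m$ of them are independent with law $P_E$. By symmetrization and bounded differences, with probability at least $1-e^{-u}$ their $g$-values sum to at least $mP_Eg-2\sqrt{Am}-\sqrt{mu/2}$ for every $g$. Since $0\le g\le1$, with probability at least $1-2e^{-u}$,

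$$\sup_g(P-P_n)(g\mathbf 1_E)\le4\sqrt{a(A+u)/n}.$$

Apply this to every possible $E_{s_0+j}$, with $u=\ln(1/\delta)+C'A(j+1)^2(s_0+1)$. For large $C'$, the failure probabilities sum to at most $\delta$. Since $a_{s_0+j}\le p(3/4)^j$, summing over $j$ in equation 6 proves the lemma. □

## B Proof of Lemma 2

Odd 1-Lipschitz activations incur no depth factor (2). We reduce to this case through the odd maps $S_t(z)=\operatorname{sign}(z)(|z|-t)_+$. They satisfy $S_sS_t=S_{s+t}$, and $aS_t(z)=S_{at}(az)$ for $a>0$.

By homogeneity take $R=1$. Put

$$B_0=\{(\langle u,x_i\rangle)_{i\le m}:\|u\|\le1\},\qquad Q_0=\tfrac12B_0+[-2,2]\mathbf 1.$$

Then $\mathfrak r(Q_0)\le\frac52\sqrt m$. For a finite partition of $[0,t]$ into intervals of lengths $t_1,t_2,\dots$, apply the operations $B\mapsto\operatorname{conv}S_{t_i}(B)$ successively to $Q_0$. These operations do not increase $\mathfrak r$, and refining the partition enlarges the result. The union $Q_t$ over all partitions is therefore convex and symmetric. It satisfies $\mathfrak r(Q_t)\le\mathfrak r(Q_0)$ and $S_s(Q_t)\subset Q_{s+t}$.

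Let $Q=\{h:th\in Q_t\text{ for all }0<t\le1\}$. This is a convex symmetric subset of $Q_1$. Its gauge $\|\cdot\|_Q$ has three properties.

1. $\|\mathbf 1\|_Q\le1$, and $\|b\|_Q\le2$ for $b\in B_0$. Indeed, for $h=\mathbf 1$ or $h=(\mathbf 1\pm b)/2$, we have $t(h+\mathbf 1)\in Q_0$ and $S_t(t(h+\mathbf 1))=th$, so $h\in Q$.
2. $\|S_sh\|_Q\le\|h\|_Q+s$. By scaling, it suffices to show that $h\in Q$ implies $S_sh/(1+s)\in Q$. With $t'=t/(1+s)$, we have $t'S_sh=S_{st'}(t'h)\in Q_t$, as required.
3. $\|h_+\|_Q\le\|h\|_Q+\|h_-\|_\infty$. This follows from the first two, because $h_+=S_s(h+s\mathbf 1)$ for $s=\|h_-\|_\infty/2$.

Consequently $\mathcal N(h)=\|h\|_Q+\|h_+\|_\infty+\|h_-\|_\infty$ is a seminorm on the subspace where it is finite. It satisfies $\mathcal N(\sigma(h))\le\mathcal N(h)$, and $\mathcal N\le4$ on $B_0$.

Identify each neuron with its vector of values on $x_1,\dots,x_m$. Let $A_l$ be the sum of $\mathcal N^2$ over the neurons at level $l$, with the output at level $D$. Then $A_1\le16\phi$. All weights entering level $l$ belong to $w_{[l]}$, so Cauchy–Schwarz gives $A_l\le\phi\sum_{1\le l'<l}A_{l'}$ for $l\ge2$. For layered graphs it gives $A_l\le\phi A_{l-1}$.

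In both cases $\|f_w\|_Q^2\le A_D\le16(\phi+\chi)^D$. The lemma follows from $\mathfrak r(Q)\le\frac52\sqrt m$ and the symmetry of $Q$. □

## C KKT Conditions of the Lifted Problem

In (1), a neuron with pre-activation $z$ has an output variable $h$ constrained by $h\ge0$, $h\ge z$ and $h(h-z)=0$. Let $\nu_1,\nu_2\ge0$ and $\nu_3\in\mathbb R$ be the multipliers for one neuron and one sample, and put $\mu=\nu_3h-\nu_2$. Conditions 33–42 of (1) say the following.

- The hinge multipliers $\beta_i$ obey the conditions in equation 2, and $\lambda v=\sum_i\beta_iy_ih_{\rm sink}(x_i)$.
- Each other weight, times $\lambda$, is the sum over samples of its input times the $\mu$ of the receiving neuron.
- Each neuron satisfies $\nu_1h=\nu_2(h-z)=0$ and $-\nu_1-\nu_2+\nu_3|z|=b$. Here the backward signal $b$ is $\beta_iy_iv_j$ at neuron $j$ of the sink. Elsewhere it is the sum of the outgoing weights times the $\mu$ of their receivers.

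If $z>0$ then $\mu=b$, and if $z<0$ then $\mu=0$. If $z=0$ then $\mu=-\nu_2$ and $b=-\nu_1-\nu_2$. In each case $\mu=\theta b$ for a gate $\theta$, which gives equation 2 with $\zeta=0$.

Conversely, consider a KKT point at which $b=0$ whenever $z=0$. It is a lifted KKT point: take $\nu_1=\nu_2=0$, and $\nu_3=b/|z|$ when $z\ne0$.

## D From Two-Layer Certificates to KKT Points on a DAG

A *certificate* for vectors $\xi_1,\dots,\xi_n$ consists of a finite set $\Sigma$ of vectors of common squared norm $M>0$, gates $\theta_i^s$ for $\langle s,\xi_i\rangle$, multipliers $m_i\in[0,1]$, and a number $\kappa>0$. With $F(\xi)=\frac2{|\Sigma|}\sum_{s\in\Sigma}\sigma(\langle s,\xi\rangle)$, we require

$$\sum_im_i\theta_i^s\xi_i=\kappa s\quad(s\in\Sigma),\qquad m_i=1\text{ if }F(\xi_i)<1,\qquad m_i=0\text{ if }F(\xi_i)>1. \tag{7}$$

Its *value* is $\Phi=2\kappa M/n$. It is *regular* if $m_i>0$ implies that $F(\xi_i)>0$ and that $\langle s,\xi_i\rangle\ne0$ for all $s$.

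**Lemma 3.** *Let $\chi\lambda\le1/(8D)$ and $0<M_0\le K/40$. There is a number $0<\rho\le R/2$, independent of the sample, with the following property. Suppose that $\xi_1,\dots,\xi_n$ have a certificate of each value $\Phi\in J=[\frac14,1-\frac1{4D}]$. Suppose that its squared norm $M(\Phi)\in[M_0/2,M_0]$ is continuous in $\Phi$, and that $|\Sigma|$ is at most the width of the source.*

*Then, for one of these certificates, the training set $(\rho\xi_i,+1)$ has a KKT point with $f_w(\rho\xi)=F(\xi)$ for all $\xi$. If that certificate is regular, $w$ is a lifted KKT point.*

*Proof.* Put $\psi=(1-\frac1{2D})/\lambda$ and $\rho^2=4M_0/\psi^D$. Since $\psi^D\ge\lambda^{-D}/2$, we have $\rho\le R/2$.

**Scalar weights.** Number the nodes of a longest path $0,\dots,T$, where $T=T_G$. Consider all edges of $G$ between these nodes, including skip edges. For $\phi\in J/\lambda$ and $z\in[0,2\chi]^T$, set $\phi_0=\phi$ and $a_0=1$. For $q\ge1$ set

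$$\phi_q=\phi-z_q,\qquad a_q^2=\phi_q\sum_{p\to q}a_p^2,\qquad w_{pq}=\phi_qa_p/a_q.$$

Then $\sum_pw_{pq}a_p=a_q$ and $\sum_pw_{pq}^2=\phi_q$. Let $Z_q=\sum_{p<q<r}w_{pr}^2$ be the squared weight on edges that skip $q$.

If $\chi=0$ then $Z_q=0$. If $\chi=1$ then $D\ge4$, so $\phi\ge8$. Moreover $a_q^2\ge(\phi-2)a_{q-1}^2$ and $w_{pr}^2\le\phi a_p^2/a_{r-1}^2$. Summing two geometric series gives

$$Z_q\le\phi(\phi-2)/(\phi-3)^2\le2.$$

The recursion also gives $(\phi-2\chi)^D\le\phi^2a_T^2\le(\phi+\chi)^D$. The target $4M(\lambda\phi)/\rho^2$ lies in $[\psi^D/2,\psi^D]$. At the left end of $J/\lambda$ we have $\phi+\chi\le\psi/2$, and at the right end $\phi-2\chi\ge\psi$. So

$$Y=4M(\lambda\phi)/\rho^2-\phi^2a_T^2$$

is nonnegative at the left end and nonpositive at the right end. Apply Brouwer's theorem to the map $(\phi,z)\mapsto(\operatorname{proj}_{J/\lambda}(\phi+Y),Z)$. At a fixed point,

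$$z=Z,\qquad \phi a_T\rho=2\sqrt M. \tag{8}$$

Each cut between $q-1$ and $q$ now has squared weight $\phi_q+Z_q=\phi$. Hence $\phi_T=\phi$, and $\sum_rw_{qr}^2=\phi_q$ for $q<T$.

**The network.** Take the certificate of value $\lambda\phi$. Give the source one neuron $u_s=\sqrt{\phi/(M|\Sigma|)}\,s$ for each $s\in\Sigma$. Treat

$$g(x)=|\Sigma|^{-1/2}\sum_s\sigma(\langle u_s,x\rangle)=\tfrac12\sqrt{\phi/M}\,F(x)$$

as the scalar output of node 0. That is, implement any scalar weight leaving node 0 by placing $|\Sigma|^{-1/2}$ times that weight on each source neuron. Use one neuron at each node $q\ge1$, with weights $w_{pq}$ and output weight $\sqrt\phi$. Set all other weights to zero. Node $q$ then outputs $a_qg(x)$, and $f_w(\rho\xi)=F(\xi)$ by equation 8.

**Stationarity.** Take $\beta_i=m_i/n$, the certificate's gates at the source, and gates equal to 1 at the nodes $q\ge1$. Backward induction using $\sum_rw_{qr}^2=\phi_q$ shows that the derivative of the output with respect to node $q$ is $b_q=a_T\phi_q/(\sqrt\phi\,a_q)$.

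Pairing equation 7 with $s$ gives $\sum_i\beta_i\sigma(\langle s,\xi_i\rangle)=\lambda\phi/2$ for every $s$. Thus $\sum_i\beta_ig(\rho\xi_i)=\lambda\sqrt\phi/a_T$, with equal contributions from all source neurons. The components of $\sum_i\beta_ig_i$ are then as follows.

- For $w_{pq}$, the component is $b_qa_p\lambda\sqrt\phi/a_T=\lambda w_{pq}$.
- For the output weight, it is $\lambda\sqrt\phi$.
- For weights leaving an individual source neuron, both sides of these identities acquire the factor $|\Sigma|^{-1/2}$.
- For $u_s$, it is $b_0|\Sigma|^{-1/2}\rho\,\frac{\lambda\phi}{2M}s=\lambda u_s$, by equation 8.

Every unused neuron has zero output and zero backward signal, so the remaining components vanish. This proves equation 2 with $\zeta=0$.

For a regular certificate, no used neuron has zero pre-activation on a sample with $\beta_i>0$. The converse in Appendix C then applies. □

All vectors $\xi$ below have norm at most 2, so the inputs $\rho\xi$ have norm at most $R$.

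## E Proof of Theorem 3(a) and 3(b)

**Part (a).** Let $\xi=e_h/2$, with $h$ uniform on $100n^2$ values. With probability at least $0.99$, the sampled indices $h_i$ are distinct. Take $\Sigma=\{\sum_ie_{h_i}\}$, $m_i=\Phi$ and $\kappa=\Phi/2$. This is a regular certificate of value $\Phi$ with $M=n$. The function $F$ is 1 on the sample and 0 at every unseen index. Apply Lemma 3 with $M_0=n$. □

**Part (b).** Let $k$ be the largest even integer at most $K/80$, and put $p=1/(24D)$ and $\tau=n^{-1/2}$. With probability $1-p$, draw $\xi$ uniformly from $\{\pm e_\alpha:\alpha\le k\}$. Otherwise draw a *rare* point

$$\xi=ae_{2r-1}+be_{2r}+\tau e'_h.$$

Here the signs $a,b$ and the indices $r\le k/2$ and $h\le100n^2$ are independent and uniform, and the $e'_h$ are further orthonormal vectors.

By Chernoff bounds and $n\ge CKD^2\ln K$, the following hold with probability at least $0.9$. Each vector $\pm e_\alpha$ occurs at least $(1-2p)n/(2k)$ times, each $r$ has at most $4pn/k$ rare samples, and the indices $h_i$ are distinct.

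Let $\varsigma_r$ be a most frequent value of $ab$ at $r$. Let $I$ be the set of rare samples with $ab\ne\varsigma_r$. For $\kappa\in[\frac18,1-6p]\cdot\frac n{2k}$, take

$$\Sigma=\Big\{\pm\sum_r(e_{2r-1}+\varsigma_re_{2r})+\frac\tau\kappa\sum_{i\in I}e'_{h_i}\Big\}.$$

Then $F=1$ at $\pm e_\alpha$, and $F=2$ on rare samples outside $I$. On $I$, both neurons are strictly active and $F=2\tau^2/\kappa\in(0,1)$.

Set $m_i=1$ on $I$ and $m_i=0$ on the other rare samples. Put $u_\alpha=\sum_{i\in I}\langle\xi_i,e_\alpha\rangle$, so that $|u_\alpha|\le2pn/k$. Spread total multiplier $\kappa\mp u_\alpha$ over the copies of $\pm e_\alpha$. This total is nonnegative and at most the number of copies. Equation 7 holds coordinate by coordinate, and the certificate is regular.

Its squared norm is $M=k+|I|\tau^2/\kappa^2\in[k,k+1]$. The value $2\kappa M/n$ is continuous and strictly increasing in $\kappa$, and its range contains $J$. So Lemma 3 applies with $M_0=2k$.

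A rare point with $ab\ne\varsigma_r$ and an unseen index $h$ has $F=0$. Hence $\mathcal L(w)\ge\frac p2(1-\frac1{100n})$, while $\hat{\mathcal L}(w)\le|I|/n$.

By Khintchine's inequality, the counts of the two values of $ab$ at each $r$ differ by at least $c\sqrt{pn/k}$ in expectation. Thus $\mathbb E|I|\le pn/2-c\sqrt{pnk}$. Resampling one point changes $|I|$ by at most 1, and only when the old or new point is rare. The Efron–Stein inequality gives $\operatorname{Var}|I|\le pn$. Since $k$ is large, Chebyshev's inequality gives $|I|\le pn/2-c\sqrt{pnk}$ with probability at least $0.9$. The gap is then at least $c\sqrt{pk/n}$. □

## F Proof of Theorem 3(c)

The distribution has $k$ sites, each with $N$ colours. At almost every site, the network will err on half of one under-sampled colour. Gates at zero pre-activations will absorb the sampling noise, so that nearly all samples can carry their full multiplier.

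**Parameters.** Put $p=1/(4D)$ and $\varepsilon=c_0p$. We first fix $c_0$ small and then fix $C_1$ large. Let $k$ be the largest even integer at most $\min\{K/80,\ n/(C_1\ln^2D)\}$. The hypotheses ensure $k\ge C_1D^5$. Put $d=(1-p)n/k$.

Let $N$ be the least power of two such that $N\ge1/\varepsilon$ or $N\ln N\ge4d$. Then $N\le2/\varepsilon$. Put $\mu=d/N$ and

$$\Delta=\begin{cases}\mu&\text{if }\mu\le\frac14\ln N,\\ \frac14\sqrt{\mu\ln N}&\text{otherwise.}\end{cases}$$

In the first case, minimality of $N$ gives $\Delta\ge\frac18\ln(N/2)\ge c\ln d$, and also $d\le CD\ln D$. In the second case $N\ge1/\varepsilon$, so $\Delta\ge c\sqrt{d\ln D/D}$ and $d\ge cD\ln D$. The function $d/\ln^2d$ is increasing for large $d$. So in both cases

$$\mu-\Delta\le\varepsilon d,\qquad \Delta\ge c\big(\ln d+\sqrt{d\ln D/D}\big). \tag{9}$$

We also have

$$\Pr\big(\mathrm{Poi}(\mu)\le\mu-\Delta\big)\ge cN^{-1/4}. \tag{10}$$

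In the first case this probability is $e^{-\mu}$. In the second, Stirling's formula gives $\Pr(\mathrm{Poi}(\mu)=m)\ge e^{-1}\mu^{-1/2}e^{-(\mu-m)^2/\mu}$ for $1\le m\le\mu$. Summing over the integers in $[\mu-2\Delta,\mu-\Delta]$ gives equation 10.

**The distribution.** Index the colours by $j\in\mathbb F_2^{\log_2N}$. Let $\Omega$ consist of the $2N$ sign vectors $\omega_j=\pm(-1)^{\langle u,j\rangle}$. Distinct elements of $\Omega$ are opposite or orthogonal. For uniform $\omega\in\Omega$, the coordinates are pairwise independent uniform signs.

Take orthonormal vectors $e_\alpha$ for the sites and $e'_j$ for the colours. Identify $\omega$ with $\sum_j\omega_je'_j$, and put $\eta=\sqrt{N/k}$. With probability $1-p$, draw

$$\xi=ae_\alpha+b\eta e'_j,$$

with independent uniform site $\alpha$, colour $j$ and signs $a,b$. With probability $p$, draw a *corrector* $\xi=\eta\omega$, with $\omega$ uniform in $\Omega$.

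**Good sites.** A colour is *light* at $\alpha$ if it has at most $\mu-\Delta$ samples there. If a light colour exists, choose one uniformly, call it $\pi(\alpha)$, and let $I_\alpha$ be the samples at $\alpha$ of the other colours. Otherwise put $I_\alpha=\varnothing$. For $i\in I_\alpha$ and $\omega\in\Omega$, set

$$a_i^\omega=a_i\omega_{\pi(\alpha)},\qquad b_i^\omega=b_i\omega_{j_i}.$$

Let $n_{++},n_{+-},n_{-+},n_{--}$ count the four patterns of $(a_i^\omega,b_i^\omega)$ in $I_\alpha$. Call $\alpha$ *good* if it has a light colour and, for every $\omega$, all four counts are within $d/20$ of $d/4$.

Put $\kappa=(1-p/2)n/(4k)$. At a good site, define $\theta_i^\omega$ on the four patterns, in the order above, to be

$$1,\qquad \frac{(\kappa-n_{++})_+}{n_{+-}},\qquad \frac{(\kappa-n_{++})_-}{n_{-+}},\qquad 0.$$

Since $|\kappa-n_{++}|\le d/5$, these numbers lie in $[0,1]$. They are gates for $a_i^\omega+b_i^\omega$, and

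$$\sum_{i\in I_\alpha}\theta_i^\omega a_i^\omega=\kappa,\qquad \sum_{i\in I_\alpha}\theta_i^\omega b_i^\omega=2n_{++}-\kappa. \tag{11}$$

Let $X_\alpha^{\omega,j}$ be the part of the second sum that comes from colour $j$, and set it to 0 at bad sites. Then $|X_\alpha^{\omega,j}|\le2d$.

**Concentration.** First consider the Poisson model, in which the counts of all site–colour pairs are independent $\mathrm{Poi}(\mu)$ variables. The sites are then independent and identically distributed. By equation 10 and Chernoff bounds, a site is bad with probability at most

$$e^{-cN^{3/4}}+CNe^{-cd}\le\varepsilon^2.$$

The last step uses $N^{3/4}\ge\min\{\varepsilon^{-3/4},\sqrt d\}$ and $d\ge\frac12C_1\ln^2D$.

The choice of $\pi(\alpha)$ ignores signs, so $\mathbb En_{++}=\mathbb E|I_\alpha|/4$. Removing a light colour removes at most $\varepsilon d$ samples. By Cauchy–Schwarz, the expectation of the sample count at $\alpha$ times $\mathbf 1_{\rm bad}$ is at most $2\varepsilon d$. Therefore

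$$\big|\mathbb E[\mathbf 1_{\rm good}\,n_{++}]-d/4\big|\le3\varepsilon d.$$

Next, $\mathbb EX_\alpha^{\omega,j}$ does not depend on $j$. To see this, translate all colours at $\alpha$, including $\pi(\alpha)$, by $t$. If $\omega_{\cdot+t}=-\omega$, also negate all signs $a_i,b_i$. This preserves the distribution and goodness, and it carries $X_\alpha^{\omega,j}$ to $X_\alpha^{\omega,j+t}$. Equation 11 now gives

$$\big|N\,\mathbb EX_\alpha^{\omega,j}-(d/2-\kappa)\big|\le7\varepsilon d. \tag{12}$$

To return to a sample of size $n$, split the sites into two halves. For $u\le1/2$, Stirling's formula gives

$$\frac{\Pr(\mathrm{Bin}(n,u)=m)}{\Pr(\mathrm{Poi}(nu)=m)}=\frac{\Pr(\mathrm{Poi}(n(1-u))=n-m)}{\Pr(\mathrm{Poi}(n)=n)}\le C.$$

So an event determined by one half has at most $C$ times its Poisson probability.

Apply Hoeffding's inequality on each half. The sum $\sum_\alpha X_\alpha^{\omega,j}$ is within $\varepsilon n/N$ of its Poisson mean, except with probability $Ce^{-c\varepsilon^4k}$. Likewise the number $k'$ of good sites is at least $(1-\varepsilon)k$, except with probability $Ce^{-c\varepsilon^2k}$.

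Put $q=pn/(4N)$, and note that $(k/N)(2\kappa-d/2)=q$. Each corrector has expected count $2q$. We now use equation 12, the smallness of $c_0$, and a union bound with $k\ge C_1D^5$. With probability at least $0.9$, we have $k'\ge(1-\varepsilon)k$, every corrector occurs at least $5q/4$ times, and

$$r_j^\omega:=\frac{\kappa k}N-\sum_\alpha X_\alpha^{\omega,j}\in\big[\tfrac34q,\tfrac54q\big]\qquad\text{for all }\omega,j. \tag{13}$$

Assume from now on that this event holds.

**The certificate.** Let $\Sigma$ consist of the $2N\le CD$ vectors

$$s^\omega=\sum_{\alpha\text{ good}}\omega_{\pi(\alpha)}e_\alpha+\eta^{-1}\omega,\qquad\text{so that}\qquad M=k'+k.$$

At a good site with colour $\pi(\alpha)$, we have $F=2$ if $a=b$ and $F=0$ if $a\ne b$. At all other points of the support, $F=1$. This follows from pairwise independence at good sites, from symmetry at bad sites, and from orthogonality for correctors.

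Samples with $F=0$ receive multiplier 1 and gates 0. Samples with $F=2$ and samples at bad sites receive multiplier 0. At good sites, the samples in $I_\alpha$ receive multiplier 1 and the gates $\theta_i^\omega$. By equation 11, the site coordinates of equation 7 hold.

In the colour coordinates, the correctors must supply the vector $\eta(\omega_jr_j^\omega)_j$ for the neuron $s^\omega$. Expand $(\omega_jr_j^\omega)_j$ in an orthogonal basis drawn from $\Omega$ and containing $\omega$. By equation 13, the coefficient $m_\omega$ of $\omega$ lies in $[\frac34q,\frac54q]$. Every other coefficient has absolute value at most $q/4$.

Spread total multiplier $m_\omega$ over the copies of $\eta\omega$, for each $\omega\in\Omega$. For the neuron $s^\omega$, the corrector $\eta\omega$ is active and supplies the coefficient $m_\omega$, while $-\eta\omega$ is inactive. Every other corrector $\pm\eta\omega'$ has zero pre-activation, so its gate is free. These gates can supply any coefficient of $\omega'$ in $[-\frac34q,\frac34q]$. They are chosen separately for each neuron, so equation 7 holds for all $\omega$ at once.

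The value of this certificate is

$$2\kappa M/n=(1-p/2)\,\frac{k'+k}{2k}\ge1-p.$$

Scaling down $\kappa$ and the multipliers on $\{F=1\}$ gives every value in $J$, with the same $M$ and $F$. So Lemma 3 applies with $M_0=2k$.

**The gap.** The test error is exactly $k'\mu/(2n)$. The selected colours at good sites contain at most $k'(\mu-\Delta)$ samples in total. The event above does not involve the signs of these samples. So, with conditional probability at least $1/2$, at most half of them have $a\ne b$. These are the only samples with nonzero loss.

With probability at least $0.45$, equation 9 therefore gives

$$\mathcal L(w)-\hat{\mathcal L}(w)\ge\frac{k'\Delta}{2n}\ge c\Big(\sqrt{\frac{k\ln D}{Dn}}+\frac kn\ln\frac nk\Big).$$

If $n\ge CK\ln^2D$, then $k\ge cK$ and the right side is at least $c\,\mathcal E$. Otherwise $k/n\ge c/\ln^2D$, which gives the second bound. □
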